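# Support Matching via Sampled MMD: The Optimal Kernel and Its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning needs policies that avoid actions absent from the data. The BEAR algorithm pursues this with a maximum mean discrepancy (MMD) computed from very few samples, on the empirical grounds that such an estimate constrains supports rather than densities. We ask how much weight this penalty needs when its kernel is chosen as well as possible. Suppose the expected squared statistic, computed from $m$ actor samples, must keep the policy within distance $r$ of the data for every behavior policy and every critic in a $C^2$ unit ball. We prove that the least sufficient Lagrange multiplier has order $m$ in action dimension one, $m\log(1/r)$ in dimension two, and $mr^{2-d}$ in dimension $d\ge3$. A Green function kernel attains this order, and confines the policy to actions whose local behavior density is at least of order $1/m$. Exact support matching is possible only in dimension one, and there it forces the density constraint $\pi\le\frac m{m-1}\beta$. In higher dimensions, every kernel and multiplier can be made to place almost all of the policy outside the data.

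## 1 Introduction

A critic trained on a fixed dataset is unreliable at actions the dataset does not contain, and Bellman backups spread its errors [1, 2]. Kumar et al. [1] proposed restricting the actor to the set $\Pi_\epsilon$ of policies that only use actions of behavior density at least $\epsilon$. Unlike closeness in distribution, this restriction leaves the actor free to concentrate on the best supported action.

Their algorithm, BEAR, does not impose this restriction directly. It penalizes the MMD between a few behavior actions and a few actor actions. The population MMD matches distributions, but simulations in [1, Appendix C.3] suggest that the small-sample statistic matches supports. That paper leaves open both the design of suitable kernels and a theoretical foundation for support matching in high dimensions.

In this paper, we ask for the smallest multiplier at which *some* kernel makes the sampled MMD a reliable support constraint. Our main contribution is to determine this quantity, up to constants depending only on the dimension, jointly in the sample size and the tolerated distance from the data. First, we show that the bias of the statistic creates a mass imbalance between the data and the policy. We then prove a lower bound for all continuous normalized kernels, including learned and non-stationary ones. Finally, we construct a kernel that attains the bound and enforces a smoothed version of $\Pi_\epsilon$, with $\epsilon$ of order $1/m$.

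## 2 Related Work

The support interpretation of sampled MMD is repeated in the tutorial [3], and Goo and Niekum [4] note that its justification is empirical. Wu et al. [5] found no consistent advantage of MMD over other divergences. They also observed that BEAR's multiplier keeps growing during training, so that the method acts as a penalty with a large weight. Zhang et al. [6] show numerically that, within a Gaussian policy family, MMD can prefer the gap between two behavior modes. These works concern particular kernels and policy classes. We know of no earlier support guarantee for BEAR's penalty in the presence of a critic, and no lower bound valid for all kernels.

The bias of the plug-in MMD is standard [7]. In forecasting, the corresponding finite-ensemble scores are known to favor distributions other than the truth [8]. The closest mathematical result is by Di Francesco et al. [9, Proposition 4.3]. For the distance kernel on the line, with unequal masses and no critic, they identify the equilibrium as a truncation of the target. For Newtonian kernels, problems of this type belong to the theory of partial balayage [10]. Coulomb-type kernels have been used for generative training [11], and maximum principles for MMD flows with energy kernels [12].

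Our upper bound borrows the classical idea of applying a maximum principle to a Green potential. It adapts the idea to a bounded kernel, a bounded action set and an arbitrary smooth critic. Theorem 4.3 uses Maurey's sampling argument [13].

## 3 Background

Actions lie in $\mathcal A=[0,1]^d$. We write $\ell$ for Lebesgue measure on $\mathcal A$, $\delta_a$ for a point mass, $B(a,r)$ for a closed Euclidean ball, and $\mu(f)=\int f\,d\mu$.

A *kernel* is a continuous, symmetric, positive semidefinite function $k$ on $\mathcal A^2$ with $k(a,a)=1$. The Gaussian and Laplacian kernels of [1] have this normalization. For a finite signed measure $z$, let
$$kz(a)=\int k(a,b)\,dz(b),\qquad \|z\|^2=\iint k\,dz\,dz .$$
Then $\|\cdot\|$ is a Hilbert seminorm, and $\sup|kz|\le\|z\|\le|z|(\mathcal A)$. The kernel is *universal* if $\|\cdot\|$ is a norm.

Fix a state, with behavior policy $\beta$ and actor $\pi$. Let $\hat\beta_n$ and $\hat\pi_m$ be the empirical measures of $n\ge1$ and $m\ge2$ independent samples. The squared statistic in [1, Section 5] is $\|\hat\beta_n-\hat\pi_m\|^2$. Given a critic $q$ and a multiplier $\alpha>0$, an *update* is any probability measure on $\mathcal A$ that maximizes
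$$\pi(q)-\alpha D(\beta,\pi),\qquad D(\beta,\pi)=\mathbb E\|\hat\beta_n-\hat\pi_m\|^2. \tag{1}$$
Updates exist by weak compactness. For an unrestricted actor, the Lagrangian of a constraint averaged over states separates into problems of this form. The constraint in [1, Eq. (1)] is written with the square root of the statistic, which we treat in Theorem 4.3.

Critics belong to
$$\mathcal Q=\{q\in C^2(\mathbb R^d):\ |q|\le1,\ |\nabla q|\le1,\ \|\nabla^2q\|_{\rm op}\le1\}.$$
Thus $\alpha$ measures the size of the sampled penalty relative to the critic. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences.

## 4 Out-of-Distribution Actions under Sampled MMD

**Definition 4.1 (Safety).** For $r\ge0$, the pair $(k,\alpha)$ is *$r$-safe* if, for every $\beta$ and every $q\in\mathcal Q$, every update is supported within distance $r$ of $\operatorname{supp}\beta$.

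Safety depends on the bias of the statistic. With an unbiased estimator, $D$ would equal $\|\beta-\pi\|^2$. Take $\beta=\delta_0$ and a critic that vanishes on $B(0,1/2)$ and is positive at $e_1$. Moving mass $p$ to $e_1$ gains order $p$ and costs at most $4\alpha p^2$, so no multiplier would be $r$-safe for $r\le1/2$.

### 4.1 The Bias as a Mass Imbalance

**Lemma 4.1.** Let $\kappa=\alpha/m$ and $\mu=m\beta$, and let $q$ be continuous. A policy $\pi$ is an update if and only if $\nu=(m-1)\pi$ maximizes
$$\nu(q)-\kappa\|\mu-\nu\|^2 \tag{2}$$
among positive measures of mass $m-1$. This holds if and only if
$$\operatorname{supp}\nu\subseteq\operatorname*{argmax}_{\mathcal A}\,\{q+2\kappa\,k(\mu-\nu)\}. \tag{3}$$
The same is true with $\mathcal A$ replaced by a closed subset to which the actor is restricted.

*Proof.* Separating the diagonal terms gives
$$D=\tfrac1n+\tfrac1m+(1-\tfrac1n)\|\beta\|^2-2\langle\beta,\pi\rangle+(1-\tfrac1m)\|\pi\|^2.$$
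Up to a term independent of $\pi$, this is $\|\mu-\nu\|^2/(m(m-1))$. Multiplying (1) by $m-1$ gives (2). That objective is concave, and (3) is its first-order condition. ∎

The actor therefore has mass $m-1$ with which to match data of mass $m$, and $n$ plays no role. The unmatched unit of mass attracts the actor. Whether it attracts the actor *onto* the data depends on the kernel.

For BEAR's kernels it need not. Let $d\ge2$ and $q=0$, and let $\beta$ be uniform on the four points $a_0\pm\rho e_1$, $a_0\pm\rho e_2$, with $a_0$ interior. Suppose $k(a,b)=f(|a-b|)$, where $f(\rho)=1-\lambda\rho^p+o(\rho^p)$, $\lambda>0$ and $p\in\{1,2\}$. This covers Gaussian and Laplacian kernels and their finite mixtures. By (3), $\pi=\beta$ is optimal among policies on the four points. For small $\rho$, however,
$$k\beta(a_0)=f(\rho)>\tfrac14\big(1+2f(\sqrt2\rho)+f(2\rho)\big),$$
and the right side is the value of $k\beta$ at the four points. Hence every update leaves $\operatorname{supp}\beta$. These updates do not depend on $\alpha$, so for small $r$ no multiplier makes such a kernel $r$-safe.

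### 4.2 The Cost of Support Matching

We now optimize over the kernel, which may depend on $r$ and $m$.

**Definition 4.2 (Cost).** The cost $\alpha^*_d(m,r)$ is the infimum of those $\alpha$ for which $(k,\alpha)$ is $r$-safe for some kernel $k$. We also set
$$g_d(r)=\begin{cases}1,&d=1,\\ \log(1/r),&d=2,\\ r^{2-d},&d\ge3.\end{cases}$$

**Theorem 4.1.** For each $d$ there are $c,C,r_0>0$ such that, for all $m\ge2$ and $0<r\le r_0$,
$$c\,m\,g_d(r)\ \le\ \alpha^*_d(m,r)\ \le\ C\,m\,g_d(r).$$

*Proof.* The upper bound follows from Theorem 5.1. For the lower bound, see Appendix B.3. ∎

The function $g_d(r)$ has the order of $\sum|\xi|^{-2}$, summed over integer frequencies $0<|\xi|\le1/r$. Data can lie on stripes of any such frequency, and a smooth critic can offer a reward of order $|\xi|^{-2}$ between the stripes. The kernel must resist all these frequencies, while its total spectral weight is one.

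The same proofs cover critics that are only Lipschitz, such as ReLU networks.

**Corollary 4.1.** Let $d\ge3$, and replace $\mathcal Q$ by the $1$-Lipschitz functions bounded by one. Then Theorem 4.1 holds with $r^{1-d}$ in place of $g_d(r)$.

*Proof.* See Appendix B.4. ∎

Definition 4.1 counts even a tiny leak as a failure. For fixed $m$, however, the same order of multiplier is needed just to keep a small fraction of the policy near the data.

**Theorem 4.2.** For each $d$ and $\theta\in(0,1)$ there are $c_\theta,r_\theta>0$ with the following property. Let $0<r\le r_\theta$ and $\alpha<c_\theta g_d(r)$. For every kernel and every $m\ge2$, there are $\beta\le(4/\theta)\ell$ and $q\in\mathcal Q$ such that every update places mass at least $1-\theta$ farther than $r$ from $\operatorname{supp}\beta$. The critic vanishes within distance $r$ of $\operatorname{supp}\beta$.

*Proof.* See Appendix B.2. ∎

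For $d\ge2$, we have $g_d(r)\to\infty$ as $r\to0$. Every fixed kernel and multiplier therefore fails almost completely on some behavior policy of bounded density.

A dimension-dependent cost persists beyond kernel statistics. Let $L:\mathcal A^n\times\mathcal A^m\to[0,2]$ be continuous. Replace $D$ in (1) by the expectation of $L$ under $\beta^{\otimes n}\otimes\pi^{\otimes m}$, and define safety as before. The unsquared sampled MMD is one such $L$.

**Theorem 4.3.** If $(L,\alpha)$ is $r$-safe and $0<r\le r_0(d,m,n)$, then
$$\alpha\ge\frac{c}{m\sqrt n}\,r^{2-d/2}.$$
In particular, no such penalty is $0$-safe when $d\ge5$.

*Proof.* See Appendix C. ∎

## 5 Support Matching with Green Function Kernels

We now construct a kernel of optimal order. By (3), we want a potential $k(\mu-\nu)$ that cannot attain its maximum away from the data. Green potentials have this property, but the continuum Green function is unbounded for $d\ge2$. We therefore interpolate a lattice Green function and correct its diagonal.

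Let $h=1/\lceil2\sqrt d/r\rceil$, $\Lambda=h\mathbb Z^d$ and $\Lambda_0=\Lambda\cap\mathcal A$. For $x\in\Lambda$ and $u\in\mathbb R^d$, define
$$G(x)=\int_{[-\frac1{2h},\frac1{2h}]^d}\frac{\cos(2\pi\xi\cdot x)\,d\xi}{1+4h^{-2}\sum_j\sin^2(\pi h\xi_j)},\qquad \tau(u)=\prod_j\Big(1-\frac{|u_j|}h\Big)_+.$$
Set
$$K(a,b)=\sum_{x,y\in\Lambda_0}\tau(a-x)\tau(b-y)G(x-y),\qquad s(a)=\sqrt{G(0)-K(a,a)},$$
$$k_r(a,b)=\frac{K(a,b)+s(a)s(b)\tau(a-b)}{G(0)}. \tag{4}$$
The weights $\tau(a-x)$ sum to one and $G\le G(0)$, so $s$ is well defined. Both $G$ and $\tau$ have nonnegative Fourier transforms, so $k_r$ is a kernel.

**Theorem 5.1.** Let $0<r\le1/2$ and $\alpha\ge Cm\,g_d(r)$. For every $\beta$ and $q\in\mathcal Q$, every update under $k_r$ satisfies
$$\frac{\beta(B(a,r))}{\operatorname{vol}B(a,r)}\ge\frac cm\qquad\text{for all }a\in\operatorname{supp}\pi.$$

*Proof.* See Appendix A. ∎

This is the constraint $\Pi_\epsilon$ of [1] for the behavior density averaged at scale $r$, with $\epsilon=c/m$. The penalty enforces it without evaluating a density. Fewer actor samples give both a higher guaranteed threshold and a smaller sufficient multiplier.

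### 5.1 Exact Support Matching

On the line, the continuum Green function is bounded, and it is BEAR's Laplacian kernel. No tolerance is then needed.

**Theorem 5.2.** Let $d=1$ and $k(a,b)=e^{-|a-b|/\sigma}$. Then $(k,\alpha)$ is $0$-safe whenever
$$\alpha\ge m\,\frac{(2\sigma+1)(2+\sigma+\sigma^2)}{4\sigma}.$$

*Proof.* See Appendix D. ∎

Together with Theorem 4.1, this shows that $0$-safe pairs exist exactly when $d=1$. Even then, the actor does not get the freedom that motivated support constraints.

**Theorem 5.3.** If $k$ is universal and $(k,\alpha)$ is $0$-safe, then every update with $q\in\mathcal Q$ satisfies $\pi\le\frac m{m-1}\beta$. In particular, $\operatorname{TV}(\pi,\beta)\le1/m$.

*Proof.* See Appendix D. ∎

An exactly safe update can only discard a fraction $1/m$ of the behavior distribution and renormalize the rest. The proof applies to any compact metric action space, including finite ones.

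## 6 Discussion and Future Work

Our results partly confirm the heuristic behind BEAR. Small-sample bias can enforce a density threshold, and an unbiased estimator cannot. In dimensions above one, however, this requires a different kernel, a positive tolerance $r$, and a multiplier that diverges as $r\to0$. Where support matching is exact, it is also a tight constraint on densities.

The analysis is worst-case over behavior policies and critics. It assumes exact optimization over all policies and sampling access to $\beta$. The constants depend on $d$, and direct evaluation of (4) involves up to $4^d$ terms. We have not tested this kernel experimentally.

For the unsquared statistic and for general penalties, we prove only the lower bound of Theorem 4.3. It remains open whether any bounded finite-sample penalty can improve on the order $r^{2-d}$.

# Appendices

## A The Green Function Kernel

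We prove Theorem 5.1. Let $\Delta_hf(x)=h^{-2}\sum_{y\sim x}(f(y)-f(x))$, with the sum over the $2d$ lattice neighbors of $x$.

**Properties of the kernel.** The multiplier defining $G$ is smooth and periodic, so $G$ is absolutely summable. Fourier inversion gives
$$(1-\Delta_h)G=h^{-d}\mathbf 1_{\{0\}},\qquad h^d\sum_\Lambda G=1. \tag{5}$$
On the domain of integration, $|\sin(\pi h\xi_j)|\ge2h|\xi_j|$. Since $h\ge r/(3\sqrt d)$,
$$G(0)\le\int_{|\xi|\le\sqrt d/(2h)}\frac{d\xi}{1+16|\xi|^2}\le Cg_d(r).$$

Evaluating (5) at $0$ gives $G(0)-G(he_j)\le h^{2-d}/(2d)$. By positive definiteness, $\sqrt{G(0)-G(x-y)}$ satisfies the triangle inequality. Two vertices of a lattice cell are at most $d$ steps apart, so
$$s(a)^2=\sum_{x,y}\tau(a-x)\tau(a-y)\big(G(0)-G(x-y)\big)\le\tfrac d2h^{2-d}. \tag{6}$$
Also, $s=0$ on $\Lambda_0$.

**Properties of the critic.** Besides continuity, we use only
$$|q|\le1,\qquad|\Delta_hq|\le d,\qquad q(a)\le\sum_{x\in\Lambda_0}\tau(a-x)q(x)+\tfrac d8h^2. \tag{7}$$
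The last bound follows from Taylor's theorem, because the interpolation weights have mean $a$ and variance at most $h^2/4$ in each coordinate.

Put $\gamma=\sqrt{2d}$, $c_0=(2+2\gamma)^{-d}$ and $t=G(0)/(2\kappa)$. Taking the constant in the theorem large enough ensures $t\le c_0/(8d^2)$. Let $\pi$ be an update and $z=m\beta-(m-1)\pi$. By (3), $\pi$ is supported on the maximizers of
$$v=G(0)\,k_rz+tq.$$
Let $V=\max_{\mathcal A}v$. Put $z_x=\int\tau(b-x)\,dz(b)$ for $x\in\Lambda_0$, and $z_x=0$ on the rest of $\Lambda$. Define
$$w(x)=\sum_yG(x-y)z_y,\qquad f=w+tq\quad\text{on }\Lambda.$$
Then $f=v$ on $\Lambda_0$. Since $\sum_xz_x=1$, (5) and (7) give
$$h^d\sum_\Lambda w=1,\qquad(1-\Delta_h)f(x)\le h^{-d}z_x+(d+1)t. \tag{8}$$

**Step 1: $V\ge c_0-t$.** Let $H(x)=\exp\big(-\sum_j\operatorname{dist}(x_j,[0,1])/\gamma\big)$. On $\Lambda$,
$$\Delta_hH\le2dh^{-2}\big(\cosh(h/\gamma)-1\big)H\le H,\qquad h^d\sum_\Lambda H\le(1+h+2\gamma)^d\le1/c_0.$$
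Let $M=\max(0,\max_{\Lambda_0}w)$. The function $w-MH$ is nonpositive on $\Lambda_0$ and tends to zero at infinity. Off $\Lambda_0$ it satisfies $(1-\Delta_h)(w-MH)\le0$, so it has no positive maximum. Thus $w\le MH$. Summing and using (8) gives $M\ge c_0$, and hence $V\ge c_0-t>(d+1)t$.

**Step 2: $f\le V$ on $\Lambda$.** We have $f\le V$ on $\Lambda_0$, and $\limsup f\le t<V$ at infinity. If $\sup f>V$, the supremum is attained at some $x\notin\Lambda_0$. There (8) gives $f(x)\le(1-\Delta_h)f(x)\le(d+1)t<V$, a contradiction.

**Step 3: every maximizer has data nearby.** Let $v(a)=V$, and put
$$p=mh^{-d}\beta\{b:\|b-a\|_\infty\le2h\}.$$
If $\tau(a-x)>0$, then $h^{-d}z_x\le p$, because $z\le m\beta$. By Step 2,
$$(1-\Delta_h)f(x)\ge V+(1+2dh^{-2})(f(x)-V).$$
For these $x$, (8) therefore gives
$$f(x)-V\le\frac{h^2}{h^2+2d}\big(p+(d+1)t-V\big).$$
By (6), the correction term in (4) contributes at most $\frac d2h^2p$ to $v(a)$. Averaging with the weights $\tau(a-x)$ and using (7),
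$$0=v(a)-V\le\frac{h^2}{h^2+2d}\big(p+(d+1)t-V\big)+\tfrac d2h^2p+\tfrac d8h^2t.$$
Since $h^2+2d\le3d$ and $V\ge c_0-t$, this yields
$$c_0\le(1+\tfrac32d^2)p+(d+2+\tfrac38d^2)t\le3d^2p+4d^2t.$$
Thus $p\ge c_0/(6d^2)$. The cube defining $p$ lies in $B(a,r)$, and $h\ge r/(3\sqrt d)$. The theorem follows. ∎

## B Lower Bounds for All Kernels

### B.1 Comparison inequalities

For real $T\in[2,m]$, let $\nu_T$ be any minimizer of $\|T\ell-\nu\|$ over positive measures of mass $T-1$. Define
$$S_T=\operatorname*{argmax}_{\mathcal A}k(T\ell-\nu_T).$$
As in (3), $\operatorname{supp}\nu_T\subseteq S_T$. Comparison with $(T-1)\ell$ gives
$$\|T\ell-\nu_T\|\le1. \tag{9}$$
In the reproducing kernel Hilbert space, $\nu_T/(T-1)$ is the projection of $T\ell/(T-1)$ onto the compact convex set of embedded probability measures. Hence $k(T\ell-\nu_T)$ does not depend on the chosen minimizer, and it is continuous in $T$ in the supremum norm.

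The next two lemmas realize a problem of mass $T$ at sample size $m$, by adding the same atom to the data and to a competing policy.

**Lemma B.1.** Let $y\in S_T$, let $\beta'$ be a probability measure, and put $m\beta=T\beta'+(m-T)\delta_y$. Let $q$ be continuous, with $(m-T)q(y)=0$. Every update $\pi$ for $(\beta,q)$ satisfies
$$\nu_T(q)-(m-1)\pi(q)\le\kappa T^2\|\beta'-\ell\|^2.$$

*Proof.* Put
$$\tilde\nu=\nu_T+(m-T)\delta_y,\quad z=T\ell-\nu_T,\quad\zeta=T(\beta'-\ell),\quad e=\tilde\nu-(m-1)\pi.$$
The measure $\tilde\nu$ has mass $m-1$ and is supported on the maximizers of $kz$, so $\langle z,e\rangle\ge0$. Comparing $(m-1)\pi$ with $\tilde\nu$ in (2) gives
$$e(q)\le\kappa\big(\|z+\zeta\|^2-\|z+\zeta+e\|^2\big)=\kappa\big(\|\zeta\|^2-\|\zeta+e\|^2-2\langle z,e\rangle\big)\le\kappa\|\zeta\|^2.\qquad∎$$

**Lemma B.2.** Suppose $(k,\alpha)$ is $r$-safe. Let $\mu',\nu'$ be positive measures of masses $T$ and $T-1$. If $q\in\mathcal Q$ vanishes within distance $r$ of $\operatorname{supp}\mu'$, then $\nu'(q)\le\kappa\|\mu'-\nu'\|^2$.

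*Proof.* Choose $x\in\operatorname{supp}\mu'$ and take $m\beta=\mu'+(m-T)\delta_x$. By safety, every update has $\pi(q)=0$, so the maximum of (2) is nonpositive. Evaluate (2) at $\nu'+(m-T)\delta_x$. ∎

### B.2 Striped behavior policies

Fix $\eta\in(0,1/8]$, and write $[u]$ for the distance from $u$ to $\mathbb Z$. Let $\psi(u)=(2\eta)^{-1}\mathbf 1\{[u]\le\eta\}$. Choose a smooth $1$-periodic function $\varphi$ with values in $[0,1]$ that is zero for $[u]\le2\eta$ and one for $[u]\ge3\eta$. For $\xi\in\mathbb Z^d\setminus\{0\}$ and $u\in[0,1]$, set
$$d\beta_{\xi,u}(a)=\psi(\xi\cdot a-u)\,d\ell(a),\qquad q_{\xi,u}(a)=c_\eta|\xi|^{-2}\varphi(\xi\cdot a-u).$$
Each $\beta_{\xi,u}$ is a probability measure, and $q_{\xi,u}\in\mathcal Q$ for a small enough constant $c_\eta$. If $|\xi|\le\eta/r$, then $q_{\xi,u}$ vanishes within distance $r$ of $\operatorname{supp}\beta_{\xi,u}$. For every $a$,
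$$\int_0^1q_{\xi,u}(a)\,du\ge(1-6\eta)c_\eta|\xi|^{-2}. \tag{10}$$

**Lemma B.3.** For every kernel, $\displaystyle\sum_{\xi\ne0}\int_0^1\|\beta_{\xi,u}-\ell\|^2\,du\le\frac1{2\eta}$.

*Proof.* Let $\Phi_\xi=\int e^{2\pi i\xi\cdot a}k(a,\cdot)\,d\ell(a)$, an element of the complexified Hilbert space. Parseval's identity in $a$ gives $\sum_\xi\|\Phi_\xi\|^2=\int k(a,a)\,d\ell=1$. Parseval's identity in $u$ gives
$$\int_0^1\|\beta_{\xi,u}-\ell\|^2du=\sum_{j\ne0}|\hat\psi(j)|^2\|\Phi_{j\xi}\|^2.$$
For each $j\neq0$, the map $\xi\mapsto j\xi$ is injective. The sum over $\xi$ is therefore at most $\sum_j|\hat\psi(j)|^2=1/(2\eta)$. ∎

*Proof of Theorem 4.2.* Take $\eta=\theta/8$, so that $\beta_{\xi,u}\le(4/\theta)\ell$. Suppose the conclusion fails. Then, for every $u$ and every $0<|\xi|\le\eta/r$, some update $\pi$ for $(\beta_{\xi,u},q_{\xi,u})$ has
$$\pi(q_{\xi,u})\le(1-8\eta)c_\eta|\xi|^{-2}.$$
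Apply Lemma B.1 with $T=m$, divide by $m-1$, and use $\kappa m^2/(m-1)\le2\alpha$:
$$\frac{\nu_m(q_{\xi,u})}{m-1}-(1-8\eta)c_\eta|\xi|^{-2}\le2\alpha\|\beta_{\xi,u}-\ell\|^2.$$
Integrate in $u$ using (10), and sum over $\xi$ using Lemma B.3. For small $r$, this gives
$$\alpha\ge2\eta^2c_\eta\sum_{0<|\xi|\le\eta/r}|\xi|^{-2}\ge c_\theta g_d(r),$$
contrary to the hypothesis. ∎

### B.3 The lower bound in Theorem 4.1

Suppose $(k,\alpha)$ is $r$-safe. We must show that $\kappa\ge cg_d(r)$, which is stronger than the last display by a factor of $m$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is zero for $|a|\le1/2$ and one for $|a|\ge1$.

For $d=1$, apply Lemma B.2 with $\mu'=2\delta_0$, $\nu'=\delta_1$ and $q=c\chi$. It gives $c\le9\kappa$.

For $d\ge2$, put $R=r^{1-1/(2d)}$. We take $r$ small enough that $4r\le R\le1/20$. We use the following observation twice. If $\operatorname{diam}S_T\ge R$, then some $y\in S_T$ satisfies
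$$\nu_T\{a:|a-y|\ge R/2\}\ge(T-1)/2. \tag{11}$$
Indeed, there are two disjoint open balls of radius $R/2$ centered in $S_T$, and one of them carries at most half of $\nu_T$.

**Case 1: $\operatorname{diam}S_2\ge R$.** Take $T=2$, $y$ as in (11), and $\eta=1/8$. For $2/R\le|\xi|\le\eta/r$, use $\beta'=\beta_{\xi,u}$ and
$$q(a)=c\,q_{\xi,u}(a)\,\chi\big(|\xi|(a-y)\big).$$
For small $c$, this critic belongs to $\mathcal Q$. It vanishes within distance $r$ of $\operatorname{supp}\beta'\cup\{y\}$, so safety gives $\pi(q)=0$ in Lemma B.1. The cutoff equals one when $|a-y|\ge R/2$. Integrating the lemma's inequality in $u$, with (10) and (11), gives
$$c|\xi|^{-2}\le4\kappa\int_0^1\|\beta_{\xi,u}-\ell\|^2du.$$
By Lemma B.3,
$$\kappa\ge c\sum_{2/R\le|\xi|\le1/(8r)}|\xi|^{-2}\ge cg_d(r)$$
for small $r$. The last step uses $R/r=r^{-1/(2d)}$.

**Case 2: $\operatorname{diam}S_2<R$.** By the continuity noted in B.1, the set of $T\in[2,m]$ with $\operatorname{diam}S_T\ge R$ is closed.

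- If this set is empty, take $T=m$ and any minimizer $\nu_T$.
- Otherwise, let $T>2$ be its least element, and take $\nu_T$ to be a weak limit point of $\nu_{T'}$ as $T'\uparrow T$. This limit is a minimizer, by weak continuity of the norm.

In both cases,
$$\operatorname{diam}\operatorname{supp}\nu_T\le R,\qquad\text{and either }T=m\text{ or }\operatorname{diam}S_T\ge R.$$
Fix $x\in\operatorname{supp}\nu_T$. We derive two bounds on $\kappa$.

First, we use the concentrated measure as data and the uniform measure as a competing policy. Take $\mu'=\nu_T+\delta_x$, $\nu'=(T-1)\ell$ and $q(a)=c\chi(4(a-x))$. By (9), $\|\mu'-\nu'\|\le3$. The critic vanishes within distance $r$ of $\operatorname{supp}\mu'$, since $R+r\le1/8$. It equals $c$ on at least half of $\mathcal A$. Lemma B.2 and $T-1\ge T/2$ give
$$\kappa\ge cT. \tag{12}$$

Second, we remove the data around $x$. Let $\beta'$ be $\ell$ conditioned on $|a-x|\ge3R$, so that $\|\beta'-\ell\|\le CR^d$. If $T<m$, take $y$ as in (11) and set
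$$q(a)=cR^2\Big(1-\chi\Big(\frac{a-x}{2R}\Big)\Big)\,\chi\Big(\frac{2(a-y)}R\Big).$$
If $T=m$, omit the last factor. For small $c$, we have $q\in\mathcal Q$. This critic vanishes within distance $r$ of the support of the behavior policy in Lemma B.1, and it equals $cR^2$ on at least half the mass of $\nu_T$. The lemma and safety give $cR^2T\le C\kappa T^2R^{2d}$, that is,
$$\kappa\ge cR^{2-2d}/T. \tag{13}$$

Multiplying (12) and (13), and taking square roots,
$$\kappa\ge cR^{1-d}=c\,r^{-(d-3/2+1/(2d))}\ge cg_d(r).\qquad∎$$

### B.4 Lipschitz critics

If $q$ is $1$-Lipschitz and bounded by one, then $|\Delta_hq|\le2d/h$, and its interpolation error is at most $\sqrt d\,h/2$. Hence $hq/4$ satisfies (7), and Appendix A applies with a multiplier larger by the factor $4/h$. For $d\ge3$ this gives the upper bound $Cmr^{1-d}$.

For the lower bound, repeat B.3. The critics in Case 1 may now be multiplied by $c|\xi|$, which gives $\kappa\ge c\sum|\xi|^{-1}\ge cr^{1-d}$ over the same frequencies. In Case 2, (12) is unchanged, and the critic leading to (13) may be multiplied by $c/R$. This gives
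$$\kappa\ge cR^{1/2-d}=c\,r^{-(d-1+1/(4d))}\ge cr^{1-d}.$$
Corollary 4.1 follows. ∎

## C General Finite-Sample Penalties

*Proof of Theorem 4.3.* Write $D_L$ for the expected penalty, and let $\bar\pi$ minimize $D_L(\ell,\cdot)$. Draw $M$ independent actions from $\bar\pi$. In $m$ draws from their empirical measure, an index repeats with probability at most $m^2/(2M)$. Without a repetition, the draws have law $\bar\pi^{\otimes m}$. Some realization $\tilde\pi$ of the empirical measure therefore satisfies
$$D_L(\ell,\tilde\pi)\le\min_\pi D_L(\ell,\pi)+m^2/M.$$

Take $M=\lceil mn^{-1/2}r^{-d/2}\rceil$. Let $\beta$ be $\ell$ conditioned on being at distance at least $2r$ from $\operatorname{supp}\tilde\pi$. The removed volume is at most $CMr^d$, which is less than one for small $r$. Coupling the $n$ behavior samples gives
$$|D_L(\beta,\pi)-D_L(\ell,\pi)|\le CnMr^d\quad\text{for all }\pi.$$

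Convolve the indicator of the $r/2$-neighborhood of $\operatorname{supp}\tilde\pi$ in $\mathbb R^d$ with a standard mollifier of radius $r/2$, and multiply by $cr^2$. The result is a critic $q\in\mathcal Q$. It equals $cr^2$ on $\operatorname{supp}\tilde\pi$ and vanishes within distance $r$ of $\operatorname{supp}\beta$. By safety, an update $\pi$ has $\pi(q)=0$. Comparing it with $\tilde\pi$ gives, for small $r$,
$$cr^2\le\alpha\big(D_L(\beta,\tilde\pi)-D_L(\beta,\pi)\big)\le\alpha\big(m^2/M+CnMr^d\big)\le C\alpha\,m\sqrt n\,r^{d/2}.\qquad∎$$

## D Exact Support Matching

*Proof of Theorem 5.2.* Let $\pi$ be an update, and put $z=m\beta-(m-1)\pi$, $w=kz$ and $t=m/(2\alpha)$. The measure $\omega=\frac12(\delta_0+\delta_1)+\frac1{2\sigma}\ell$ satisfies $k\omega=1$ on $[0,1]$. Hence $\omega(w)=z(\mathcal A)=1$, and
$$\max w\ge\frac{2\sigma}{2\sigma+1}\ge(2+\sigma+\sigma^2)t.$$
By (3), each $a\in\operatorname{supp}\pi$ maximizes $v=w+tq$. Therefore $w(a)\ge(\sigma+\sigma^2)t$.

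Suppose $a\notin\operatorname{supp}\beta$, so that $z\le0$ near $a$. If $a$ is interior, the distributional identity $\sigma^2w''=w-2\sigma z$ gives $v''\ge w/\sigma^2-t>0$ near $a$. Then $v$ is strictly convex there, which contradicts maximality. If $a=1$, then
$$v'(1-)=\frac{2z(\{1\})-w(1)}\sigma+tq'(1)<0,$$
which also contradicts maximality. The case $a=0$ is symmetric. ∎

*Proof of Theorem 5.3.* Universality makes (2) strictly concave, so updates are unique. First let $\beta$ have finite support $S$, and write $\mu=m\beta$ and $\nu=(m-1)\pi$. For any data on $S$, safety places the update on $S$. It is therefore characterized by (3) with the maximum taken over $S$. Let $F\subseteq S$ be that set of maximizers.

Suppose $\nu(\{a\})>\mu(\{a\})$ for some $a$. If $F=\{a\}$, then $\nu=(m-1)\delta_a$, and $S$ contains another point $b$, because $\mu(\{a\})<m$. Move mass of $\mu$ continuously from $a$ to $b$, keeping $\nu$ fixed. Stop when $\mu(\{a\})=0$ or when $F$ acquires a second point. Condition (3) holds throughout, as does $\nu(\{a\})>\mu(\{a\})$.

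If $F$ contains a point $y\ne a$, either initially or after this step, subtract $\mu(\{a\})(\delta_a-\delta_y)$ from both $\mu$ and $\nu$. Their difference is unchanged, so (3) still holds. In every case we reach data and an update with $\mu(\{a\})=0<\nu(\{a\})$, which contradicts safety. Hence $\nu\le\mu$.

For general $\beta$, take finitely supported $\beta_j\to\beta$ weakly. The objective (2) is jointly weakly continuous and has a unique maximizer, so the updates $\pi_j$ converge weakly to $\pi$. The inequality $(m-1)\pi_j\le m\beta_j$ passes to the limit. Finally, $\beta\ge(1-1/m)\pi$ implies $\operatorname{TV}(\pi,\beta)\le1/m$. ∎
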